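# How much traffic does task redistribution need on star platforms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The workers of a star platform hold identical tasks and rebalance them, while computing, through a bidirectional one-port master with unlimited storage. Suppose that the optimal makespan forces $N$ tasks to leave their owners. We ask how many transfers a good schedule must perform. The answer can be far larger than $N$, because it may pay for a worker to lend a task early and receive another one later.

On fully heterogeneous platforms, the worst-case number of transfers needed to come within a factor $1+\varepsilon$ of the optimum is
$$(1+o(1))\max\Big\{N\log_2\tfrac1\varepsilon,\ \sqrt{2N/\varepsilon}\Big\}$$
as $\varepsilon\to0$, uniformly in $N\ge1$. In the worst case, allowing only $N$ transfers costs a factor of exactly $3/2$, and keeping senders and receivers disjoint costs a factor of exactly $2$. For an optimal schedule, $qN$ transfers suffice when there are $q$ distinct link costs, which is tight, and $8N+3$ suffice when all workers compute at the same speed.

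**Key-words:** master-slave platform, data redistribution, one-port model, communication volume, worst-case analysis.

## 1 Introduction

This paper studies the amount of communication needed to redistribute independent, identical tasks on a star network.

We use the model of Marchal, Rehn, Robert, and Vivien [7]. Every worker starts with some tasks and may pass them to other workers through a master. Communication overlaps with computation, and the objective is the makespan. Given the optimal makespan $T^*$, some workers hold more tasks than they can process in time. We call the total number $N$ of these surplus tasks the *excess*. Every optimal schedule performs at least $N$ transfers.

With homogeneous links, $N$ transfers are enough, because no worker needs both to send and to receive [7, Lemma 7]. A four-worker example in [7, Section 3.2] shows that this fails with heterogeneous links. A worker with a fast link gives an extra task to a slow processor that has to start early, and is later repaid by a worker with a slow link. We call this a *loan*.

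A loan can itself be repaid by another loan, and so on. We ask how much traffic such chains can require, and how much time is lost when the traffic is capped. To our knowledge, neither quantity has been studied. Our results are as follows.

| Platform | Makespan | Transfers needed in the worst case |
|---|---|---|
| arbitrary | $\frac32T^*$ | at most $N$; false for any smaller ratio (Theorem 2) |
| $q$ distinct link costs | $T^*$ | exactly $qN$ (Theorem 3) |
| equal computation speeds | $T^*$ | at most $8N+3$ (Theorem 4) |
| arbitrary | $(1+\varepsilon)T^*$, $\varepsilon\to0$ | $(1+o(1))\max\{N\log_2\frac1\varepsilon,\sqrt{2N/\varepsilon}\}$ (Theorem 5) |

Thus a single surplus task can force arbitrarily many transfers, but only if links and processors are both heterogeneous. When $N$ is large enough in terms of $\beta$, a budget of $\beta N$ transfers leaves a worst-case relative loss of $\Theta(2^{-\beta})$. We also show that keeping senders and receivers disjoint has a worst-case price of $2$ (Theorem 1). It is therefore a costlier restriction than minimizing the traffic.

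Section 2 reviews related work. Section 3 sets up the model and treats schedules without loans and two special platform types. Section 4 proves the main result, and Section 5 concludes.

## 2 Related work

Three lines of research are relevant.

**Master-slave tasking** on heterogeneous platforms is studied in [3, 5] for tasks that start at the master. The closest work to ours is [7], where they start at the workers. It proves strong NP-completeness, gives optimal algorithms for homogeneous links, and proposes heuristics for the general case. We borrow three ideas from it: sorting senders by link cost, counting reception deadlines backwards from the makespan, and shortcutting a worker that both sends and receives. Its Lemma 7 corresponds to the case $q=1$ of our Theorem 3.

**Redistribution and file transfer** problems usually prescribe the data to be moved [4], possibly with forwarding through intermediate nodes [9]. Herrmann et al. [6] also optimize the target mapping and take a subsequent computation into account. Loans differ from forwarding: in our schedules no task travels twice, and the extra traffic consists of additional tasks.

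**Load balancing with bounded migration** limits the number or size of relocated jobs, either offline [1] or online [2, 8]. There, migrations consume a budget but take no time. With identical tasks, a loan would be useless in those models.

## 3 Traffic of independent tasks in the one-port bidirectional model

### 3.1 Framework

Worker $P_i$ initially holds $L_i$ tasks and processes one task in time $w_i>0$. An *upload* moves one task from $P_i$ to the master, and a *download* moves one task from the master to $P_i$. Both take time $c_i>0$ and cannot be interrupted. The master does not compute and may store any number of tasks. It can perform one upload and one download at a time. Workers compute while they communicate, and a task must be fully received before it is processed.

The *traffic* of a schedule is its number of transfers, that is, its number of uploads. We write $z_+=\max(z,0)$, and logarithms are in base 2.

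**Definition 1.** For a deadline $T$, let $N(T)=\sum_i(L_i-\lfloor T/w_i\rfloor)_+$. The *excess* of an instance is $N(T^*)$. Let $K(N,\varepsilon)$ be the least $K$ such that every instance of excess $N$ has a schedule with makespan at most $(1+\varepsilon)T^*$ and traffic at most $K$.

We describe schedules by their communications. The *rank* of an upload is its chronological position among the uploads, and likewise for downloads. Let $u_i$ and $d_i$ be the numbers of uploads and downloads of $P_i$.

**Definition 2.** A *$T$-plan* consists of $M$ non-overlapping uploads and $M$ non-overlapping downloads, starting at non-negative times, such that:

- **(P1)** the download of rank $n$ starts no earlier than the end of the upload of rank $n$;
- **(P2)** $u_i\le L_i$ and $(L_i-u_i+d_i)w_i\le T$ for all $i$;
- **(P3)** the downloads to $P_i$ can be given distinct *slots* $1,\dots,d_i$ so that the download in slot $r$ ends by time $T-rw_i$.

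**Lemma 1.** *Every $T$-plan is the set of communications of a schedule of makespan at most $T$. Conversely, every such schedule yields a $T$-plan after deleting some communications.*

*Proof.* Given a plan, $P_i$ uploads initial tasks only. It finishes its other initial tasks by time $T-d_iw_i$, and starts the task of slot $r$ at time $T-rw_i$.

Given a schedule, keep only the first upload and the last download of each task that moves. Then (P1) and (P2) hold. Each remaining download brings a task that its receiver processes, so numbering the slots in reverse chronological order gives (P3). ∎

Conditions (P2) and (P3) survive the deletion of a download, and also the deletion of an upload and a download of the same worker. For (P1) we use the following fact.

> (⋆) Deleting upload $a$ and download $b$ preserves (P1) if $b\le a$.

Indeed, downloads $b+1,\dots,a$ are then served by uploads $b,\dots,a-1$, and all other downloads keep their upload.

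### 3.2 General platforms

We begin with an example.

| Worker | $c$ | $w$ | load |
|---|---|---|---|
| $P_1$ | 1 | 10 | 2 |
| $P_2$ | 10 | 10 | 3 |
| $P_3$ | 10 | 10 | 0 |

With one transfer the makespan is at least 30, wherever $P_2$ sends its task. With two transfers it drops to 22: a task of $P_1$ reaches $P_3$ at time 11, and a task of $P_2$ reaches $P_1$ at time 12. The excess is 1, and $P_1$ has made a loan.

#### 3.2.1 Normal plans and loans

A $T$-plan is *normal* if:

1. its uploads run without idle time from time 0, in non-decreasing order of duration;
2. $\sum_i(u_i-d_i)_+=N(T)$;
3. each upload of a worker has smaller rank than each download to that worker.

**Lemma 2.** *Every $T$-plan can be made normal without increasing its traffic.*

*Proof.* Sorting and packing the uploads does not delay the end of the $n$-th upload, for any $n$. We do this initially and after each of the following two operations, which we apply as long as possible.

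- If $u_i>0$ and $L_i-u_i+d_i<\lfloor T/w_i\rfloor$, delete an upload of $P_i$ and the download of the same rank.
- If a worker has an upload $a$ and a download $b\le a$, delete both.

By (⋆), both operations give $T$-plans. At the end, properties 1 and 3 hold. Moreover $(u_i-d_i)_+=(L_i-\lfloor T/w_i\rfloor)_+$ for every $i$. If $u_i>0$, this is because the first operation does not apply. If $u_i=0$, both sides vanish by (P2). ∎

For a normal plan we write $N=N(T)$. We denote the upload durations by $p_1\le\dots\le p_M$ and their end times by $t_n=p_1+\dots+p_n\le T$.

For each worker $P_i$, we pair $\lambda_i=\min(u_i,d_i)$ of its uploads with its downloads in slots $1,\dots,\lambda_i$. Each pair is a *loan*, written $(a,b)$, where $a<b$ are the ranks of the upload and the download. Exactly $N$ uploads and $N$ downloads remain unpaired. To *cancel* a loan is to delete its two communications. A *window* is an interval of ranks, and it *contains* a loan if it contains both of its ranks.

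**Lemma 3.** *In a normal plan, for every rank $\beta$, at least $\beta-N$ loans satisfy $b\le\beta$, and at most $N$ satisfy $a\le\beta<b$. Every window $I$ contains at least $|I|-N$ loans.*

*Proof.* At least $\beta-N$ of the first $\beta$ downloads are paired, and their uploads have smaller ranks. Hence all but at most $N$ of the first $\beta$ uploads belong to loans with $b\le\beta$. This gives the first two claims. For the third, take $\beta=\max I$ and consider the uploads in $I$. ∎

#### 3.2.2 The price of avoiding loans

**Theorem 1.** *Every instance has a schedule of makespan at most $2T^*$ in which no worker both sends and receives. The factor 2 cannot be improved.*

*Proof.* Take a normal $T^*$-plan, cancel all loans, and postpone the remaining downloads by $T^*$. They now start after all uploads have ended, so we obtain a $2T^*$-plan.

For the lower bound, let $n$ be large and $\eta=1/n^2$. Describe workers by triples $(c,w,L)$. Take $P=(\eta,1/n,2n)$, $Q=(1,2,1)$, and $n+1$ workers $(\eta,1,0)$. Worker $P$ can send one task to each empty worker and then receive the task of $Q$. Hence $T^*\le1+(n+2)\eta+1/n$, which tends to 1.

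To finish before time 2, both $P$ and $Q$ must send. The last download then ends after time 1. If neither $P$ nor $Q$ receives, it goes to a worker with $w=1$, which finishes after time 2. ∎

The heuristics MBBSA and R-BSA of [7] keep senders and receivers disjoint. Neither can therefore have a guarantee better than 2 on general platforms.

**Theorem 2.** *For every $N\ge1$, we have $K(N,\varepsilon)\le N$ if and only if $\varepsilon\ge1/2$.*

*Proof.* **Upper bound.** Take a normal $T$-plan with $T=T^*$. Keep only its $N$ unpaired uploads, at their original times. Suppose that $\ell$ of them end after $T/2$. Keep the $\ell$ downloads of the same ranks, which start after $T/2$. Also keep $N-\ell$ further downloads, chosen among the unpaired ones. Postpone all kept downloads by $T/2$.

All downloads now start at time $T/2$ or later, when $N-\ell$ uploads are complete. At least $\ell$ of them start after $T$, when all uploads are complete. So (P1) holds, and (P3) holds with deadline $3T/2$.

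Suppose that $P_i$ keeps $e_i$ paired downloads. These originally started after $T/2$ and had distinct slots, so $e_iw_i\le T/2$. The new number of tasks of $P_i$ is at most $L_i-u_i+d_i+e_i$. This gives (P2) with deadline $3T/2$.

**Lower bound.** Let $0<\eta<1/(N+1)$. Take one worker $Q=(1/N,3,N)$, $N$ workers $(\eta,1,2)$, and $N$ workers $(\eta,2,0)$. Each worker of the second kind can send a task to one of the third kind, after which $Q$ repays them. So $T^*\le2+(N+1)\eta<3$.

In any schedule of makespan below 3, worker $Q$ uploads all its tasks, and the last download ends after time 1. Thus $2<T^*<3$, and the excess is $N$. If the traffic is at most $N$, nobody else uploads. The receiver of the last download then finishes at time 3 or later, whatever its kind. Letting $\eta\to0$ gives the claim. ∎

### 3.3 Platforms with few distinct link costs

We need two lemmas, which are used again in Section 4. The first says when loans can be cancelled. Cancelling a loan replaces a fast upload by a slower one for a while. Once the rank of the repayment has passed, the whole duration of the cancelled upload is saved.

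**Lemma 4.** *Consider a normal $T$-plan, a number $D\ge0$, and a partition of the ranks into consecutive windows $I_1,I_2,\dots$. In each $I_j$, choose $\ell_j\ge|I_j|-N$ loans contained in it. Let $g_j$ be the total upload duration of the loans chosen in earlier windows. Suppose that for all $j$,*
$$\min(\ell_j,N)\,(p_{\max I_j}-p_{\min I_j})\le D+g_j.\tag{1}$$
*Then cancelling the chosen loans, packing the remaining uploads, and postponing the remaining downloads by $D$ gives a $(T+D)$-plan.*

*Proof.* Only (P1) needs checking. Each window loses as many uploads as downloads. So we must compare the $h$-th surviving upload and the $h$-th surviving download of $I_j$, where $h\le N$.

Let $\alpha=\min I_j$. The download had rank at least $\alpha+h-1$, so it now starts no earlier than $t_{\alpha+h-1}+D$.

The first $h$ surviving uploads of $I_j$ are obtained from its first $h$ original uploads by replacing at most $\min(\ell_j,N)$ of them by other uploads of $I_j$. The $h$-th survivor therefore ends by
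$$t_{\alpha+h-1}-g_j+\min(\ell_j,N)(p_{\max I_j}-p_\alpha)\le t_{\alpha+h-1}+D.\qquad∎$$

**Ladder platforms.** The second lemma concerns instances whose loans are hard to avoid. Fix $N\ge1$ and costs $0<\gamma_1<\dots<\gamma_k$, and let $M=kN$. The workers are $W_n$ for $1-N\le n\le M$, and $W_n$ belongs to *layer* $\lceil n/N\rceil\in\{0,\dots,k\}$. Its link cost $p_n$ is $\gamma_i$ in layer $i\ge1$, and $\gamma_1$ in layer 0.

Let $t_n=p_1+\dots+p_n$ and choose $T>t_M+\gamma_k$. The remaining parameters are as follows.

| Layer | $w_n$ | load |
|---|---|---|
| $0$ | $T-t_{n+N}-p_n$ | $0$ |
| $1,\dots,k-1$ | $T-t_{n+N}-p_n$ | $\lfloor T/w_n\rfloor$ |
| $k$ | $2T$ | $1$ |

**Lemma 5.** *Let $D\ge0$. Suppose that $2w_n>T$ in layer 0, and that no integer multiple of any $w_n$ lies in $(T,T+D]$. Then the ladder has optimal makespan $T$ and excess $N$. Every $(T+D)$-plan has traffic at least $kN-\sum_{i=1}^{k-1}e_i$, for some integers $e_i\ge0$ satisfying*
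$$e_i(\gamma_{i+1}-\gamma_i)\le D+\sum_{1\le j<i}e_j\gamma_j\qquad(1\le i<k).\tag{2}$$

*Proof.* Let $W_1,\dots,W_M$ each upload one task, in this order, and start a download to $W_{n-N}$ at time $t_n$. The downloads do not overlap, since $p_{n-N}\le p_{n+1}$. Each ends exactly at the deadline of slot 1. This is a $T$-plan, and clearly $N(T)=N$.

Now consider any $(T+D)$-plan. By (P2) and the hypotheses, the numbers $u$ and $d$ of uploads and downloads of a worker satisfy:

- $u=0$ and $d\le1$ in layer 0;
- $d\le u$ in layers $1,\dots,k-1$;
- $u=1$ and $d=0$ in layer $k$.

There are as many uploads as downloads in total, so all these inequalities are equalities. In particular, $W_{1-N}$ receives a task. Its download cannot start before $\gamma_1=t_1$, so it cannot finish processing before $T$. Hence $T^*=T$.

Let $U_j$ be the number of uploads from layer $j$, and put $e_j=(N-U_j)_+$. As $U_k=N$, the bound on the traffic follows.

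Fix $1\le i<k$. By (P3), every download to $W_n$ starts by $t_{n+N}+D$. So the $N+\sum_{j<i}U_j$ downloads to layers below $i$ all start by $t_{iN}+D$, and as many uploads are complete by then. The shortest choice for these uploads consists of all those from layers below $i$ and $N$ others, of which at most $U_i$ have duration $\gamma_i$. Therefore
$$\sum_{1\le j<i}U_j\gamma_j+N\gamma_i+e_i(\gamma_{i+1}-\gamma_i)\le N\sum_{1\le j\le i}\gamma_j+D,$$
which implies (2). ∎

**Theorem 3.** *An instance of excess $N\ge1$ with $q$ distinct link costs has an optimal schedule of traffic at most $qN$. This bound is attained for all $q$ and $N$.*

*Proof.* In a normal $T^*$-plan, take as windows the maximal runs of equal upload durations. Choose $(|I_j|-N)_+$ loans in each, using Lemma 3. Lemma 4 applies with $D=0$ and leaves at most $N$ uploads per window.

For the lower bound, define the *arithmetic ladder* by
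$$\gamma_i=i,\qquad T=N\frac{k(k+1)}2+k+2N+2.$$
All its parameters are integers, and $w_n\ge T-N-1>T/2$ in layer 0. So Lemma 5 applies for every $0\le D<1$, and (2) gives $e_i=0$ by induction. Every schedule of makespan below $T+1$ thus has traffic at least $kN$. Take $k=q$. ∎

### 3.4 Platforms with heterogeneous links and homogeneous workers

Ladders use many different computation speeds. With a single speed, the traffic stays proportional to the excess.

**Theorem 4.** *If $w_i=w$ for all $i$, an instance of excess $N$ has an optimal schedule of traffic at most $8N+3$.*

*Proof.* Let $T=T^*$, and take a $T$-plan of minimum traffic $M$. By Lemma 2 we may assume it is normal. Suppose that $M\ge8N+4$. Put $\kappa=\lfloor T/w\rfloor$, $\rho=\lceil\kappa/2\rceil$, and $\beta=2N+1$.

**The first $3N+1$ downloads end by $T-\rho w$.** The window $[3N+2,4N+2]$ contains a loan. If download $3N+2$ started at $t_{4N+2}$ or later, all downloads of this window would follow all its uploads. We could then cancel the loan, contradicting minimality. So download $3N+2$ starts before
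$$t_{4N+2}\le\frac{t_M}2\le\frac{T-w}2\le T-\rho w.$$
The first inequality holds because the uploads are sorted. The second holds because the last download starts no earlier than $t_M$ and ends by $T-w$.

**No loan with $b\le\beta$ uses a slot $r\le\rho$.** Suppose that $P_j$ has such a loan $(a,b)$. The window $[2N+1,3N+1]$ contains a loan $(a',b')$ of some worker $P_i$. Since $a<b\le a'$, normality gives $i\ne j$ and $c_j\le c_i$.

Delete upload $a'$ and download $b$, and redirect download $b'$ to $P_j$, keeping its starting time. It becomes no longer and ends by $T-\rho w$, so it can take slot $r$. Worker $P_i$ loses one upload and one download, and (P1) holds by (⋆). This contradicts minimality.

**Counting.** Consider a worker having a loan with $b\le\beta$. All such loans use slots above $\rho$. The worker has at most $\kappa$ downloads, so it has at most $\kappa-\rho\le\rho$ such loans. Its slots $1,\dots,\rho$ also belong to loans, by our choice of pairing. These satisfy $a\le\beta$ by normality and $b>\beta$ by the previous step.

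Summing over workers, there are at least as many loans with $a\le\beta<b$ as with $b\le\beta$. By Lemma 3, the first number is at most $N$ and the second is at least $N+1$, a contradiction. ∎

## 4 Near-optimal schedules on fully heterogeneous platforms

### 4.1 Framework

By Theorem 3, no function of $N$ bounds the traffic needed by optimal schedules. We now allow a relative loss $\varepsilon$. Throughout this section, $N\ge1$, $0<\varepsilon\le1/4$, and
$$\Lambda=\log\frac1\varepsilon,\qquad A=\sqrt{\frac2{N\varepsilon}},\qquad B=\max(A,\Lambda)\ge2.$$
We show that $K(N,\varepsilon)$ is asymptotic to $NB$.

### 4.2 Lower bounds

**Proposition 1.** $K(N,\varepsilon)\ge N(B-9)$.

*Proof.* **The bound in terms of $A$.** We may assume that $A\ge4$. Take the arithmetic ladder with $k=\lfloor A\rfloor-3$. Then $T<N(k+3)^2/2\le1/\varepsilon$, so $(1+\varepsilon)T<T+1$. As shown in the proof of Theorem 3, the traffic is at least $kN\ge N(A-4)$.

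**The bound in terms of $\Lambda$.** We may assume that $\Lambda\ge9$. We use a ladder whose costs roughly double from one layer to the next. Let $k=\lfloor\Lambda\rfloor-7$, and set
$$y_j=\frac1{\min(j,k+1-j)^2},\qquad\gamma_1=1,\qquad\gamma_{j+1}=\gamma_j\Big(1+\frac{y_j}{y_{j+1}}\Big).$$
Take $T=4(t_M+\gamma_k)$ and $D=\varepsilon T$. Below layer $k$, every $w_n$ lies in $[3T/4,T)$, so Lemma 5 applies.

Let $S_i$ be the right-hand side of (2). We claim that $S_i\le D\gamma_iy_i$. This holds for $i=1$. If it holds for $i$, then (2) gives $e_i\le Dy_{i+1}$, and so
$$S_{i+1}=S_i+e_i\gamma_i\le D\gamma_i(y_i+y_{i+1})=D\gamma_{i+1}y_{i+1}.$$
Consequently $\sum_ie_i\le D\sum_jy_j\le D\pi^2/3$.

It remains to bound $D$. Since $y_1=y_k$,
$$\gamma_k=\prod_{j<k}\frac{y_j+y_{j+1}}{\sqrt{y_jy_{j+1}}}.$$
Each factor equals $2$ or $2+\frac1{h(h+1)}$ for an integer $h\ge1$, and each $h$ occurs at most twice. Hence
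$$\gamma_k\le2^{k-1}\exp\Big(\sum_{h\ge1}\frac1{h(h+1)}\Big)=2^{k-1}\exp(1).$$
Also $\gamma_{j+1}\ge\frac54\gamma_j$, so $t_M\le5N\gamma_k$. It follows that $T\le24N\gamma_k\le33N2^k$ and $D\le33N/128$.

Thus $\sum_ie_i<N$, and the traffic is at least $(k-1)N\ge N(\Lambda-9)$. ∎

### 4.3 An algorithm for reducing traffic: the window cancellation algorithm

**Principle of the algorithm.** We scan a normal plan by increasing rank while maintaining a time credit $s$, initially $\varepsilon T$. We open the longest window that the credit allows in (1), and keep only $N$ of its transfers. The upload time saved is added to the credit.

If the upload durations grow slowly, cancellations are cheap and the credit grows quickly. If they grow quickly, few windows fit before time $T$. The analysis balances these two effects.

**Algorithm 1 (Window cancellation).** The input is a normal $T$-plan with $N=N(T)$.

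1. Set $\alpha\gets1$ and $s\gets\varepsilon T$.
2. While $M-\alpha+1>N$:
   - find the largest integer $\ell\ge0$ such that $\alpha+N+\ell-1\le M$ and $\min(\ell,N)(p_{\alpha+N+\ell-1}-p_\alpha)\le s$;
   - choose $\ell$ loans contained in the window $[\alpha,\alpha+N+\ell-1]$;
   - add their upload durations to $s$, and set $\alpha\gets\alpha+N+\ell$.
3. The remaining ranks, if any, form a last window in which no loan is chosen.
4. Cancel the chosen loans, pack the uploads, and postpone the downloads by $\varepsilon T$.

**Proposition 2.** *Algorithm 1 returns a $(1+\varepsilon)T$-plan of traffic at most*
$$N\max\Big\{\Lambda+5,\ \ A+6\sqrt B\log B+\frac{8\Lambda+4}{\log B}+4\Big\}.$$
*If $N\ge2\Lambda/\varepsilon$, the traffic is at most $N(\Lambda+5)$.*

*Proof.* The required loans exist by Lemma 3, and the output is a $(1+\varepsilon)T$-plan by Lemma 4. Each window keeps at most $N$ uploads, so it suffices to count the windows.

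**Growth from one window to the next.** Scale time so that $T=1$. Let the windows be $I_1,\dots,I_{k+1}$; we may assume that $k\ge3$. For the window $I_j$, let $x_j$ be its first upload duration, $s_j$ the credit when it is opened, and $\ell_j$ the number of chosen loans. Put $\Delta_j=x_{j+1}-x_j$.

For $j\le k$, the maximality of $\ell_j$ and the update of the credit give
$$\min(\ell_j+1,N)\,\Delta_j>s_j,\qquad s_{j+1}\ge s_j+\ell_jx_j.\tag{3}$$
The total upload duration is at most 1, and each of the first $k$ windows has at least $N$ ranks. Together with (3) for $j=1$, this gives
$$\varepsilon\le s_j\le2,\qquad N\sum_{j\le k}x_j\le1,\qquad\frac\varepsilon N<x_2\le x_k\le\frac1N.\tag{4}$$

Let $J=\{2,\dots,k-1\}$, so that there are $|J|+3$ windows. For $j\in J$, put $\theta_j=x_j/\Delta_j$. By (3),
$$\frac{x_{j+1}}{x_j}=1+\frac1{\theta_j},\qquad\frac{s_{j+1}}{s_j}\ge1+\frac{\ell_j}{\ell_j+1}\,\theta_j.\tag{5}$$

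**Case 1: $\ell_j\ge B$ for all $j\in J$.** Since $(1+\theta)(1+1/\theta)\ge4$, each $j\in J$ multiplies the product $x_js_j$ by at least $4/(1+1/\Lambda)$. By (4), the total growth is $x_ks_k/(x_2s_2)\le2/\varepsilon^2$. Taking logarithms,
$$|J|\Big(2-\frac3{2\Lambda}\Big)\le2\Lambda+1.$$
As $\Lambda\ge2$, this gives $|J|\le\Lambda+2$. There are at most $\Lambda+5$ windows.

**Case 2: $\ell_h<B$ for some $h\in J$.** By (3) and (4),
$$\varepsilon\le s_h<2Bx_{h+1}\le\frac{2B}N.\tag{6}$$
If $N\ge2\Lambda/\varepsilon$, then $B=\Lambda$ and (6) is impossible. This proves the last claim of the proposition.

In general $2B/(N\varepsilon)=BA^2\le B^3$, so (4) and (6) give
$$\frac{s_h}{s_2}\le B^3,\qquad\frac{x_h}{x_2}\le2^\Lambda,\qquad\frac{x_k}{x_{h+1}}\le B^3,\qquad\frac{s_k}{s_{h+1}}\le2^{\Lambda+1}.\tag{7}$$
We count three groups of indices of $J$. We use the inequalities $\log(1+B^{-1/2})\ge B^{-1/2}$ and $1+\sqrt B/2\ge B^{1/4}$.

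- *Indices with $\ell_j=0$.* Here $\Delta_j>\varepsilon$ by (3). The window following the $i$-th such index has first duration greater than $i\varepsilon$. If there are $z$ such indices, (4) gives $N\varepsilon z(z+1)/2\le1$. Hence $z\le A$.

- *Indices $j<h$ with $\ell_j\ge1$.* By (5), the relative increases of $s$ and of $x$ have product at least $1/2$. So either $s$ is multiplied by at least $1+B^{-1/2}$, or $x$ is multiplied by at least $1+\sqrt B/2$. Both sequences are non-decreasing. By (7), the first event occurs at most $3\sqrt B\log B$ times, and the second at most $4\Lambda/\log B$ times.

- *Indices $j>h$ with $\ell_j\ge1$.* The same argument, with $s$ and $x$ exchanged, bounds their number by $3\sqrt B\log B+4(\Lambda+1)/\log B$.

Adding the index $h$ and the three windows outside $J$ gives the stated bound. ∎

**Complexity.** The test on $\ell$ is monotone, so each window is found by a single scan. On an explicitly listed normal plan, the algorithm uses $O(M)$ arithmetic operations. It does not need an optimal input, and so it can be applied to the normalized output of any heuristic.

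Applying Proposition 2 to a normal $T^*$-plan and combining it with Proposition 1, we obtain our main result.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $0<\varepsilon\le1/4$,*
$$N(B-9)\le K(N,\varepsilon)\le NB\Big(1+\frac C{\log B}\Big).$$
*In particular, as $\varepsilon\to0$ and uniformly in $N$,*
$$K(N,\varepsilon)=(1+o(1))\max\Big\{N\log\tfrac1\varepsilon,\ \sqrt{2N/\varepsilon}\Big\}.$$
*If moreover $N\ge\frac2\varepsilon\log\frac1\varepsilon$, then*
$$\log\tfrac1\varepsilon-9\le\frac{K(N,\varepsilon)}N\le\log\tfrac1\varepsilon+5.$$

For instance, let $\beta\ge7$ and $N\ge\beta2^\beta$. With a budget of $\beta N$ transfers, the worst-case relative loss in makespan lies between $2^{-\beta-9}$ and $2^{-\beta+5}$.

## 5 Conclusion

We have measured how much traffic is needed when redistribution overlaps with computation on a star. For optimal schedules, the traffic stays proportional to the excess if there are boundedly many link costs or a single computation speed. On general platforms it does not, and we determined the worst-case traffic of near-optimal schedules, including its leading constant. The square-root term dominates for small excess and the logarithmic term for large excess. The two are equal at $N=2/(\varepsilon\log^2(1/\varepsilon))$.

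Several questions remain. We do not know the best constant in Theorem 4. Our upper bounds use the master's ability to store tasks, and a bounded buffer may change the trade-off. It would also be interesting to study loans on trees, where they compete for several ports.
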